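\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}

\title{A Short Proof of the Oracle Property\\ for Nonlinear Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giving each parameter of a model its own $\ell_1$ penalty coefficient, and learning these coefficients along with the parameters, retains the sparsity of the Lasso while reducing its bias.
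Wycoff, Singh, Arab and Donato showed that this procedure has the oracle property for regular likelihoods.
However, the induced penalty is defined only implicitly, and their proof differentiates it twice before treating consistency, sparsity and normality with three separate expansions.
In this article, we obtain the whole theorem from two elementary inequalities for the penalty and one expansion of the score, made on a box centered at the one-step oracle estimator.
The penalty is never differentiated, and no preliminary rate of convergence is needed.
The hypotheses are also weaker, admitting half-Gaussian hyperpriors and a wide range of penalty strengths.
We also give a brief common derivation of the two proximal operators associated with the procedure.
\end{abstract}

\section{Introduction}

A large statistical model is easier to understand when most of its parameters are exactly zero.
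The Lasso \citep{tibshirani1996} produces such estimates with an $\ell_1$ penalty, at the price of shrinking the parameters it keeps.
The Adaptive Lasso \citep{zou2006} lowers this price by penalizing each parameter with its own coefficient, computed from a pilot estimate.
\citet{wycoff2024} dispense with the pilot by placing a hyperprior on the coefficients and optimizing over them as well.
For a log-likelihood $l$, a penalty strength $\tau>0$ and independent hyperpriors with density $p_\lambda=e^{-\rho}$, their problem is:
\begin{equation}\label{eq:problem}
\min_{\bb\in\mathbb{R}^P,\ \bl>\zero}\ -l(\bb)+\sum_{p=1}^P\big[\tau\lambda_p|\beta_p|-\log\lambda_p+\rho(\lambda_p)\big]\,.
\end{equation}

Their main statistical theorem is that Problem \ref{eq:problem} has the \textit{oracle property} of \citet{fan2001} when $\tau$ grows linearly in the sample size $N$.
That is, some local minimizer sets the null parameters to zero with probability tending to one, and estimates the others as efficiently as if the support were known.
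Their proof begins by computing two derivatives of the profiled penalty through implicit differentiation.
It then uses one expansion to find a root-$N$ consistent minimizer, a second to control the sign of the gradient near zero, and a third to solve the estimating equation.

In this article, we begin instead by writing down where the minimizer should be: at the one-step estimator that an oracle would compute.
Around this point we place a box of radius $1/\sqrt N$ in the active coordinates and $1/\tau$ in the null ones.
After rescaling the box to unit size, the objective is asymptotically a centered quadratic in the active directions, and it grows at least linearly in the null directions.
Its minimizer over the box therefore tends to the center, which gives existence, sparsity and normality together.

Our contributions are the following:
\begin{enumerate}
\item We give a short, self-contained proof of the oracle property (Theorem \ref{thm:oracle}), which is our main purpose.
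\item We drop the bound on $\rho''$, need a bound on $\rho'$ only near zero, and allow $\tau$ to grow nonlinearly.
\item We derive both proximal operators of \citet{wycoff2024} from one fixed point equation (Theorem \ref{thm:prox}).
\end{enumerate}

Section \ref{sec:background} reviews earlier work and the ideas we borrow from it.
Section \ref{sec:optim} treats the proximal operators, and Section \ref{sec:stats}, which is independent of it, treats the oracle property.
We close with a discussion in Section \ref{sec:discussion}.
Proofs are outlined in the text and given in full in the appendices.

\section{Preliminaries and Background}\label{sec:background}

We first recall related penalties (Section \ref{sec:penbg}) and methods of proof (Section \ref{sec:proofbg}), and then record the assumptions on the likelihood (Section \ref{sec:likbg}).

\subsection{Penalties with Learned Coefficients}\label{sec:penbg}

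With a unit exponential hyperprior, minimizing over $\lambda_p$ in Problem \ref{eq:problem} leaves the penalty $\log(1+\tau|\beta_p|)$, up to a constant.
This penalty underlies the reweighted $\ell_1$ method of \citet{candes2008}, and \citet{taddy2017} discusses its interpretation through a joint posterior mode.
In linear regression, \citet{armagan2013} give oracle properties for the logarithmic penalty, and \citet{ghosh2026} do so for a version with pilot-based scales.
For general hyperpriors and likelihoods, the closest work is \citet{wycoff2024}, whose theorem first appeared in the technical report \citet{wycoff2022}.
Any such profiled penalty is concave, being an infimum of affine functions; see \citet{zhang2010} for the use of this duality in sparse estimation.

\subsection{Proof Strategies for Oracle Properties}\label{sec:proofbg}

The three-stage pattern of rate, sparsity and limit law is that of \citet{fan2001}.
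Later frameworks allow a growing dimension, while still placing conditions on the curvature of the penalty at the active parameters \citep{fan2011,gauss2024}.
The sparsity argument of \citet{fan2001} does not apply to Problem \ref{eq:problem}.
It needs the slope of the penalty to dominate the score, which has order $\sqrt N$, throughout $0<|\beta_p|\le C/\sqrt N$, whereas the slope of $\log(1+\tau|\beta_p|)$ at the end of this interval is below $\sqrt N/C$.
\citet{wycoff2024} recognized that one should first clamp the null parameters and then examine a neighborhood of width of order $1/N$. We keep both of these ideas.

Other authors work with values of the objective in place of its derivatives.
\citet{knight2000} study Lasso-type estimators through a rescaled criterion.
\citet{radchenko2008} rescales two blocks of parameters at different rates, and obtains exact zeros by comparing the criterion with its value when one block is set to zero.
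Comparing a criterion with a quadratic on a ball centered at the quadratic's own minimizer is a device of \citet{pollard1991} and \citet{hjort1993} for convex problems.
Our proof combines these devices. It needs neither convexity nor a prior rate, because the theorem concerns a local minimizer.

\subsection{Regular Likelihoods}\label{sec:likbg}

Let $\y_1,\ldots,\y_N$ be i.i.d.\ with density $f(\y;\tb)$, where $\tb\in\mathbb{R}^P$ and $P$ is fixed, and let $l(\bb)=\sum_{i=1}^N\log f(\y_i;\bb)$.
From the standard conditions assumed by \citet{fan2001} and \citet{wycoff2024}, we use the following:
\begin{enumerate}
\item[(L1)] At $\tb$, the score $\nabla\log f$ has mean zero and covariance $I=-\mathbb{E}[\nabla^2\log f]$.
\item[(L2)] The matrix $I$ is finite and positive definite.
\item[(L3)] On an open set $\mathcal{B}\ni\tb$ and for almost all $\y$, $\log f(\y;\bb)$ is three times differentiable in $\bb$, with third derivatives bounded by a function of $\y$ having finite mean.
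\end{enumerate}
Write $\tb=(\tb_1,\zero)$, where $\tb_1$ collects the $R$ nonzero entries, and partition other vectors in the same way. An empty block is simply omitted.
The leading $R\times R$ block $J$ of $I$ is the Fisher information of the model with known support.

\section{The Joint Proximal Problem}\label{sec:optim}

Proximal gradient methods for Problem \ref{eq:problem} require the solution of:
\begin{equation}\tag{P}\label{eq:prox}
\min_{\beta\in\mathbb{R},\ \lambda\ge0}\ \lambda|\beta|-a\log\lambda+\frac{(\beta-\beta_0)^2}{2s_\beta}+\frac{(\lambda-\lambda_0)^2}{2s_\lambda}\,,
\end{equation}
where $s_\beta,s_\lambda>0$ and $a\ge0$.
\citet{wycoff2024} treat separately the cases $a=0$, where the logarithm is absent, and $a>0$.
To handle them together, let
\[
b=s_\beta s_\lambda\,,\qquad d=\lambda_0-s_\lambda|\beta_0|\,,\qquad \phi(z)=\tfrac12\Big(z+\sqrt{z^2+4as_\lambda}\Big)\,,
\]
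noting that $\phi(z)=z^+=\max(z,0)$ when $a=0$.

\begin{theorem}\label{thm:prox}
Problem \ref{eq:prox} has a solution, and every solution has $\beta^*=(|\beta_0|-s_\beta\lambda^*)^+\mathrm{sgn}(\beta_0)$. Moreover:
\begin{enumerate}
\item If $|\beta_0|\le s_\beta\phi(\lambda_0)$ and $b<1$, then $\lambda^*=\phi(\lambda_0)$.
\item If $|\beta_0|>s_\beta\phi(\lambda_0)$, then $\lambda^*$ is a root of $(1-b)\lambda^2-d\lambda-as_\lambda$. For $b<1$ it is the larger root, which is $d^+/(1-b)$ when $a=0$.
\item If $a=0$ and $b\ge1$, then a solution $(\beta^*,\lambda^*)$ is $(0,\lambda_0)$ when $\lambda_0/\sqrt{s_\lambda}>|\beta_0|/\sqrt{s_\beta}$, and $(\beta_0,0)$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Optimality in each variable separately makes $\lambda^*$ a fixed point of a $b$-Lipschitz map, and part 3 follows by completing a square. Appendix \ref{app:prox} has the details.
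\end{proof}

\begin{remark}
These are the formulas in Theorems 2 and 5 of \citet{wycoff2024}, up to misprints in the latter, which also states part 1 without restricting $b$.
Some restriction is needed. If $a=s_\beta=1$, $s_\lambda=100$, $\lambda_0=0$ and $\beta_0=10$, then $\phi(\lambda_0)=10$, but the cost exceeds $48$ at $(0,10)$ and is below $11$ at $(10,1)$.
\end{remark}

\section{Statistical Properties}\label{sec:stats}

We now take $\tau=\tau_N$ and profile $\bl$ out of Problem \ref{eq:problem}, which leaves the objective:
\begin{equation}\label{eq:Q}
Q(\bb)=-l(\bb)+\sum_{p=1}^P G(\tau_N|\beta_p|)\,,\qquad
G(s)=\inf_{\lambda>0}\big[s\lambda-\log\lambda+\rho(\lambda)\big]\,.
\end{equation}
Our only assumption on the hyperprior is:
\begin{enumerate}
\item[(H)] $\rho$ is $M$-Lipschitz on $(0,1]$ for some $M$, and $\lambda p_\lambda(\lambda)$ is bounded on $(0,\infty)$.
\end{enumerate}
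\citet{wycoff2024} assume that $\rho'$ and $\rho''$ are bounded and that $p_\lambda$ is decreasing.
This implies (H), since a decreasing density has $\lambda p_\lambda(\lambda)\le\int_0^\lambda p_\lambda\le1$.
The second half of (H) says only that $G(0)$ is finite.
Adding a constant to $\rho$ does not change the minimizers of $Q$, so from now on we take $G(0)=0$.

We need just two facts about the penalty: it is steep near the origin and nearly flat far from it.

\begin{lemma}\label{lem:G}
Under (H), there are constants $c>0$ and $C$ such that:
\begin{enumerate}
\item $G(s)\ge cs$ for $0\le s\le1$.
\item $|G(t)-G(s)|\le\dfrac{C+\log r}{r}\,|t-s|$ for $s,t\ge r\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, small values of $\lambda$ can be discarded from the infimum. For 2, use concavity and the trial value $\lambda=1/r$. Appendix \ref{app:stats} has the details.
\end{proof}

This brings us to the main result.

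\begin{theorem}\label{thm:oracle}
Assume (L1)--(L3) and (H). Let $\tau_N/\sqrt N\to\infty$ and $\log\tau_N=o(\sqrt N)$, as holds whenever $\tau_N$ grows linearly.
Then there are estimators $\hb=(\hb_1,\hb_2)$ such that:
\begin{enumerate}
\item With probability tending to one, $\hb$ is a local minimizer of $Q$ in $\mathbb{R}^P$ and $\hb_2=\zero$.
\item $\sqrt N(\hb_1-\tb_1)\to\mathcal{N}(\zero,J^{-1})$ in distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
Minimize $Q$ over a box centered at the one-step oracle estimator. Lemma \ref{lem:G} and one Taylor expansion place the minimizer near the center, with its null block equal to zero. Appendix \ref{app:stats} has the details.
\end{proof}

Theorem \ref{thm:oracle} contains the oracle theorem of \citet{wycoff2024}, which is Theorem 9 in their Appendix B.

\begin{remark}
Under their hypotheses we also get a local minimizer of the joint Problem \ref{eq:problem}.
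Indeed, $\lambda p_\lambda(\lambda)\le2\int_{\lambda/2}^{\lambda}p_\lambda\to0$ as $\lambda\to0$ or $\infty$, so the continuous bracket in Equation \ref{eq:Q} diverges at both ends and attains its infimum.
Let $\hat\lambda_p$ attain it at $s=\tau_N|\hat\beta_p|$.
The joint objective is at least $Q(\bb)$ at every $(\bb,\bl)$, and equals $Q(\hb)$ at $(\hb,\hat{\bl})$.
\end{remark}

\begin{remark}
\citet{wycoff2024} suggest that a Gaussian hyperprior may be too concentrated for the oracle property, as its logarithmic derivative is unbounded.
But a fixed half-Gaussian density satisfies (H), so Theorem \ref{thm:oracle} covers it along with the half-Cauchy and the exponential.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Summary}
We proved the oracle property for the jointly optimized adaptive Lasso by minimizing over a single box.
Two inequalities for the penalty replace its implicit differentiation, and the choice of center replaces both the consistency argument and the estimating equation.
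The only probabilistic tools are the law of large numbers, the central limit theorem and Slutsky's theorem.

\subsection{Conclusions}
The property is governed by the behavior of the hyperprior near $\lambda=0$.
The right tail enters only to keep the objective finite, so the oracle property alone gives no reason to prefer a heavy-tailed hyperprior.

\subsection{Future Work}
Like the original theorem, ours provides a good local minimizer without saying that a proximal iteration will find it.
It would be useful to know which initializations do.
It would also be interesting to treat the structured hyperpriors of \citet{wycoff2024}, which couple the coefficients and vary with $N$.

\appendix

\section{Extended Proofs for Section \ref{sec:optim}}\label{app:prox}

\begin{proof}[Proof of Theorem \ref{thm:prox}]
The cost has compact sublevel sets, so a solution exists.
Optimality in $\beta$ alone gives the soft thresholding formula for $\beta^*$, and optimality in $\lambda$ alone gives $\lambda^*=\phi(\lambda_0-s_\lambda|\beta^*|)$.
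Hence $\lambda^*$ is a fixed point of
\[
T(\lambda)=\phi\big(\lambda_0-s_\lambda(|\beta_0|-s_\beta\lambda)^+\big)\,.
\]
Since $\phi$ is nondecreasing and $1$-Lipschitz, $T$ is $b$-Lipschitz and at most $\phi(\lambda_0)$.

For 1, $\phi(\lambda_0)$ is a fixed point, and there is no other because $b<1$.

For 2, we have $\lambda^*\le\phi(\lambda_0)<|\beta_0|/s_\beta$, so $\lambda^*=\phi(d+b\lambda^*)$.
The identity $\phi(z)^2-z\phi(z)=as_\lambda$ now gives the quadratic.
If $b<1$, then $\phi(z)\ge z^+$ gives $\lambda^*\ge d^+/(1-b)$. This is at least the midpoint $d/(2(1-b))$ of the roots, so $\lambda^*$ is the larger one.

For 3, put $x=|\beta|/\sqrt{s_\beta}$ and $y=\lambda/\sqrt{s_\lambda}$, define $x_0$ and $y_0$ likewise, and let $w=\max(x_0,y_0)$.
As $\lambda|\beta|=\sqrt b\,xy\ge xy$, twice the cost is at least
\[
2xy+(x-x_0)^2+(y-y_0)^2\ \ge\ (x+y)^2-2w(x+y)+x_0^2+y_0^2\ \ge\ x_0^2+y_0^2-w^2\,.
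\]
The stated point attains this bound.
\end{proof}

\section{Extended Proofs for Section \ref{sec:stats}}\label{app:stats}

\begin{proof}[Proof of Lemma \ref{lem:G}]
For 1, let $c=1/(1+M)$.
On $(0,c]$, the function $s\lambda-\log\lambda$ has slope $s-1/\lambda\le-M$, so the bracket in Equation \ref{eq:Q} is nonincreasing there.
The infimum may thus be taken over $\lambda\ge c$, where the bracket is at least $cs+G(0)=cs$.

For 2, $G$ is an infimum of increasing affine functions, so it is nondecreasing and concave.
Its chords within $[r,\infty)$ therefore have slopes between $0$ and $G(r)/r$, the slope of its chord over $[0,r]$.
Taking $\lambda=1/r$ gives $G(r)\le C+\log r$ with $C=1+\sup_{(0,1]}\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $\bS=\nabla l(\tb)/\sqrt N$ and $\bZ=J^{-1}\bS_1$.
By the central limit theorem, $\bS=\Op(1)$ and $\bZ\to\mathcal{N}(\zero,J^{-1})$ in distribution.
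On the box $K=\{(\uu,\vv):\Vert\uu\Vert_2\le1,\ \Vert\vv\Vert_1\le1\}$, define
\[
\bb(\uu,\vv)=\Big(\tb_1+\frac{\bZ+\uu}{\sqrt N}\,,\ \frac{\vv}{\tau_N}\Big)\,,\qquad q(\uu,\vv)=Q\big(\bb(\uu,\vv)\big)\,.
\]
All error terms below are uniform over $K$.
Since $\sqrt N/\tau_N\to0$, the point $\bb=\bb(\uu,\vv)$ satisfies
\[
\mathbf{h}:=\sqrt N(\bb-\tb)=(\bZ+\uu,\zero)+o(1)=\Op(1)\,.
\]
Fix a ball around $\tb$ inside $\mathcal{B}$ on which the active coordinates satisfy $|\beta_p|\ge m$ for some $m>0$.
It contains $\bb(K)$ with probability tending to one, and we work on this event.

We expand the score about $\tb$, applying the law of large numbers to the Hessian and to the bound in (L3):
\begin{equation}\label{eq:score}
\frac{\nabla l(\bb)}{\sqrt N}
=\bS+\frac{\nabla^2l(\tb)}{N}\,\mathbf{h}+\Op\Big(\frac{1}{\sqrt N}\Big)
=\bS-I\mathbf{h}+\op(1)
=\begin{bmatrix}-J\uu+\op(1)\\ \Op(1)\end{bmatrix},
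\end{equation}
where the last step uses $\bS_1=J\bZ$.

Along the segment from $(\zero,\zero)$ to $(\uu,\zero)$, the first block of Equation \ref{eq:score} shows that $-l$ changes by $\frac12\uu^\top J\uu+\op(1)$.
By part 2 of Lemma \ref{lem:G} with $r=m\tau_N$, each active penalty term changes by at most $(C+\log(m\tau_N))/(m\sqrt N)=o(1)$. Thus
\begin{equation}\label{eq:active}
q(\uu,\zero)-q(\zero,\zero)=\tfrac12\uu^\top J\uu+\op(1)\,.
\end{equation}
Along the segment from $(\uu,\zero)$ to $(\uu,\vv)$, the second block shows that $-l$ changes by $\Op(\sqrt N/\tau_N)\Vert\vv\Vert_1$.
By part 1 of Lemma \ref{lem:G}, the penalty rises by $\sum_pG(|v_p|)\ge c\Vert\vv\Vert_1$. Thus
\begin{equation}\label{eq:null}
q(\uu,\vv)-q(\uu,\zero)\ge\big(c-\op(1)\big)\Vert\vv\Vert_1\,.
\end{equation}

Now let $\hat\uu$ minimize the continuous function $q(\cdot,\zero)$ over the unit ball,\footnote{For a measurable choice, take the lexicographically smallest minimizer. Outside our event, take $\hat\uu=\zero$.} and set $\hb=\bb(\hat\uu,\zero)$, so that $\hb_2=\zero$.
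Equation \ref{eq:active} gives $\hat\uu^\top J\hat\uu\le\op(1)$, and so $\hat\uu=\op(1)$ because $J$ is positive definite.
With probability tending to one, $(\hat\uu,\zero)$ is therefore interior to $K$, and by Equation \ref{eq:null},
\[
q(\uu,\vv)\ge q(\uu,\zero)\ge q(\hat\uu,\zero)\qquad\text{for all }(\uu,\vv)\in K\,.
\]
On that event $\hb$ minimizes $Q$ over its neighborhood $\bb(K)$, which proves 1.
Finally, $\sqrt N(\hb_1-\tb_1)=\bZ+\hat\uu=\bZ+\op(1)$, and 2 follows from Slutsky's theorem.
\end{proof}

\end{document}
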